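# Variance-Reduced Byzantine-Robust Decentralized Subgradient Methods: The Tight Trade-off between Speed and Learning Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized optimization can be protected from Byzantine agents by penalizing disagreement with a total variation (TV) norm and running a subgradient method. Peng, Li and Ling added variance reduction to this scheme and called the result BRAVO. Their error bound contains a term proportional to the step size $\alpha$, which corresponds to a rate of $1/K$ after $K$ iterations. We determine how far this can be improved. On every fixed network and under every attack, the term is in fact $O(\alpha^2)$, and the rate is $O(1/K^2)$. We also construct instances on which no tuning of the step sizes in $[0,1/(2\mu)]$ and no averaging of the iterates does better. After a short initial phase, the best achievable worst-case squared error per agent is, up to absolute constants,

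$$\frac{\lambda^2p}{\mu^2}\left(b^2+\min\left\{\frac{d^2}{K},\ \frac{\kappa R^2}{K^2}\right\}\right).$$

Here $\lambda$ is the penalty parameter, $p$ the dimension, $\mu$ the strong convexity constant and $\kappa$ the condition number. There are at most $R$ regular agents, each with at most $d$ regular and $b$ Byzantine neighbors. A tight formula of the same form holds in terms of conductance. Without variance reduction, the rate cannot exceed $1/K$.

## 1. Introduction

In *decentralized stochastic optimization*, agents on a network train a common model by talking only to their neighbors. Some agents may be Byzantine and send arbitrary messages. The remaining agents, called regular, form a set $\mathcal R$ of size $R$ and seek

$$\tilde x^*=\arg\min_{\tilde x\in\mathbb R^p}\frac1R\sum_{w\in\mathcal R}F_w(\tilde x),\qquad F_w(\tilde x):=\frac1J\sum_{j=1}^JF_{w,j}(\tilde x).\tag{1}$$

A simple defense lets each neighbor act only through the sign of a model difference. It tolerates heterogeneous data and needs no estimate of the number of attackers. Peng, Li and Ling [1] combine it with variance reduction. Their method, BRAVO, converges linearly to a neighborhood of the solution whose size does not depend on the stochastic gradient noise.

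The signs, however, keep oscillating near consensus. As a result, the guarantee in [1] reaches the optimal order only for a small step size, and a small step size slows the method down. This paper determines the true cost of the oscillation.

### 1.1. Related works

*TV-penalized methods.* Ben-Ameur, Bianchi and Jakubowicz [2] introduce the TV penalty for robust consensus and characterize when it is exact. The sign-based iteration is analyzed without attacks in [3], and with attacks and stochastic gradients in [4], where it is called DRSA. Variance-reduced versions include BRAVO [1], Prox-DBRO-VR [5] and the recent RED-SEGA [6]. To our knowledge, the best rate established for the squared error in this family is $O(1/k)$, even without attacks [6].

*Lower bounds.* The lower bound in [1] concerns the error that remains after infinitely many iterations. Complexity bounds for server-based robust aggregation appear in [7], and breakdown points for gossip in [8]. None of these addresses the speed of the sign-based iteration. Lower bounds for subgradient methods, such as [9], use specially designed nonsmooth functions and do not apply to a TV penalty.

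*Related techniques.* Rates of order $1/k^2$ are known for open-loop Frank–Wolfe methods under conditions on the position of the optimum [10]. Those methods are dual to subgradient methods when the smooth part is an isotropic quadratic. Polyhedral subgradient flows have bounded sensitivity to cumulative perturbations, with a system-dependent constant [11].

With the gradients removed, the sign-based iteration is the diffusion game on a graph. Our first invariant set adapts the digraph encodings that Carlotti and Herrman [12] introduced for that game. Our second is related in spirit to the expansion-based load-balancing bounds of [13].

### 1.2. Our contributions

**(C1)** We reduce the step-size term in the learning error of BRAVO from $O(\alpha)$ to $O(\alpha^2)$, for every network, penalty parameter and attack. We also bring the coefficient of the Byzantine term arbitrarily close to its optimal value (Theorem 1).

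**(C2)** We construct instances that limit all step-size sequences in $[0,1/(2\mu)]$ at once, including nonmonotone and adaptive ones (Theorem 2).

**(C3)** The two bounds match simultaneously in the number of iterations, the condition number, the dimension, the degrees, and either the network size or its conductance (Theorem 3).

## 2. Problem Formulation

The network is undirected, and the regular agents induce a connected subgraph. Let $\mathcal R_w$ and $\mathcal B_w$ be the sets of regular and Byzantine neighbors of $w$. Stacking the local models $x_w$ into $x$, the penalized problem is

$$x^*=\arg\min_{x\in\mathbb R^{pR}}\sum_{w\in\mathcal R}\Big(F_w(x_w)+\frac\lambda2\sum_{v\in\mathcal R_w}\|x_w-x_v\|_1\Big).\tag{2}$$

Its optimality condition provides subgradients $s^*_{wv}=-s^*_{vw}$ of $\|\cdot\|_1$ at $x_w^*-x_v^*$ such that

$$F_w'(x_w^*)+\lambda\sum_{v\in\mathcal R_w}s^*_{wv}=0.\tag{3}$$

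The penalty is *exact* if $x_w^*=\tilde x^*$ for all $w$. By [1, Lemma 1], it is exact whenever

$$\lambda\ge\lambda_0:=\frac{\sqrt R}{\tilde\sigma_{\min}}\max_w\|F'_w(\tilde x^*)\|_\infty,$$

where $\tilde\sigma_{\min}$ is the least nonzero singular value of the oriented incidence matrix of the regular subgraph.

### 2.1. Prior work of BRAVO

Every regular agent runs

$$x_w^{k+1}=x_w^k-\alpha_k\Big(g_w^k+\lambda\sum_{v\in\mathcal R_w}\operatorname{sign}(x_w^k-x_v^k)+\lambda\sum_{v\in\mathcal B_w}\operatorname{sign}(x_w^k-z_{vw}^k)\Big).\tag{4}$$

Signs are taken entrywise, with $\operatorname{sign}(0)=0$. The Byzantine messages $z^k_{vw}$ may depend on everything except future random draws.

Each agent draws an index $i=i_w^k$ independently and uniformly from $\{1,\dots,J\}$. DRSA uses $g_w^k=F'_{w,i}(x_w^k)$, whereas BRAVO uses

$$g_w^k=F'_{w,i}(x_w^k)-F'_{w,i}(\phi_{w,i}^k)+\frac1J\sum_{j=1}^JF'_{w,j}(\phi_{w,j}^k),\qquad \phi^0_{w,j}=x_w^0.\tag{5}$$

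BRAVO-SAGA then overwrites $\phi_{w,i}$ with $x_w^k$, following [14]. BRAVO-LSVRG overwrites all the $\phi_{w,j}$ with $x_w^k$ with probability $1/J$, following [15]. Our results apply to both.

### 2.2. Limits of the existing guarantee

Define

$$\beta^2:=\lambda^2p\sum_{w\in\mathcal R}|\mathcal B_w|^2,\qquad \nu^2:=\lambda^2p\sum_{w\in\mathcal R}|\mathcal R_w|^2.$$

For a constant step size $\alpha=O(1/(\mu J\kappa^2))$, Theorem 1 of [1] gives a contraction factor $1-\Theta(\mu\alpha)$ and a learning error

$$O\Big(\frac{\beta^2}{\mu^2}+\frac{\alpha\nu^2}{\mu}\Big).\tag{6}$$

The first term is unavoidable [1, Theorem 2]. The second is present even without attackers. It has the same order in $\alpha$ as the noise term that variance reduction removes, so (6) shows no gain over DRSA in the order of convergence.

## 3. Our Proposed Constructions

### 3.1. Sets that absorb the oscillation

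The second term of (6) arises from treating the signs as noise. We instead measure the distance from $x^k-x^*$ to a set of radius $O(\alpha_k)$, chosen so that the signs exchanged by regular agents cannot increase this distance.

We use two subsets of $\mathbb R^R$. Write $c(S):=\sum_{w\in S}c_w$, and define

$$\mathcal C_1:=\Big\{c:\ c_w=\sum_{v\in\mathcal R}f_{wv}\ \text{ for some } f_{wv}=-f_{vw}\in[-2\lambda,2\lambda]\Big\},$$

$$\mathcal C_2:=\big\{c:\ c(\mathcal R)=0,\ \ c(S)\le\psi(|S|)\text{ for all }S\subseteq\mathcal R\big\}.$$

Here

$$\psi(t):=\theta\Big(t\ln\frac Rt+(R-t)\ln\frac R{R-t}\Big),\qquad\psi(0)=\psi(R)=0,$$

and $\theta>0$ is chosen in Appendix A.

### 3.2. A hard instance

Fix $\lambda,\mu>0$, $\kappa\ge3$ and integers $p\ge2$, $q\ge1$, $b\ge0$. Let $n$ be $1$ or a positive even integer. Put $\delta_0:=1/5120$ and $\omega:=\sqrt{(\kappa-1)/2}$. We describe the case $p=2$ first, with coordinates $(u,y)$.

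**Network.** There are $n$ layers. Layer $i$ consists of two groups, $(i,+)$ and $(i,-)$, of $q$ regular agents each. Two regular agents are adjacent if they lie in different groups of one layer or in consecutive layers. Thus $R=2nq$ and $|\mathcal R_w|\le5q$. Each regular agent also has $b$ private Byzantine neighbors.

**Costs.** Define antisymmetric edge weights $\sigma_{wv}$ as follows. On edges from layer $i$ to layer $i+1$, let $\sigma_{wv}=1-\delta_0$. On edges from $(i,+)$ to $(i,-)$, let $\sigma_{wv}=1/2$. Take $J=1$ and

$$F_w(u,y):=f(u,y)-\lambda u\sum_{v\in\mathcal R_w}\sigma_{wv},\qquad f(u,y):=\frac\mu2\Big(u^2+y^2+(\omega u-y)_+^2+(-\omega u-y)_+^2\Big).\tag{7}$$

**Initialization and attack.** All regular agents start at $(0,\lambda(b+q)/\mu)$. The Byzantine neighbors of $w$ send $x_w^k+(0,1)$.

For larger $p$, take $\lfloor p/2\rfloor$ copies of this pair of coordinates. A leftover coordinate has cost $\mu t^2/2$, starts at zero, and receives the Byzantine message zero.

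The construction has three ingredients. The two groups of a layer can never stop moving relative to each other. The edges between layers are almost saturated, so they can rarely be reversed, and the layers must spread apart to leave room for this motion. Finally, $f$ turns any spread in $u$ into a positive drift in $y$, which later step sizes cannot cancel.

## 4. Theoretical Analysis

### 4.1. Assumptions

**Assumption 1 (Strong Convexity).** Each $F_w$ is $\mu$-strongly convex.

**Assumption 2 (Smoothness).** Each $F_{w,j}$ has an $L$-Lipschitz gradient.

These are the assumptions on the costs in [1], with common constants. Put $\kappa:=L/\mu$. Let $\ell:=L$ if the sample costs are assumed convex, and $\ell:=L^2/\mu$ otherwise. In both cases,

$$\frac1J\sum_{j}\|F'_{w,j}(x)-F'_{w,j}(x')\|^2\le\ell\,\langle F_w'(x)-F_w'(x'),x-x'\rangle.\tag{8}$$

Set $K_0:=J+\ell/\mu$. The next assumption is optional and gives bounds per agent that do not grow with $R$.

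**Assumption 3 (Conductance $\Phi$ and Margin $\delta$).** Every regular agent has at most $d$ regular neighbors. Every $S\subset\mathcal R$ with $|S|\le R/2$ has at least $\Phi d|S|$ edges to $\mathcal R\setminus S$. The penalty is exact, and (3) holds with $\|s^*_{wv}\|_\infty\le1-\delta$.

The last condition holds, for example, when $\lambda\ge\lambda_0/(1-\delta)$.

### 4.2. Main theorems

Define

$$H_w(x):=\lambda\sum_{v\in\mathcal R_w}\big(\operatorname{sign}(x_w-x_v)-s^*_{wv}\big),$$

and let $\Pi$ denote Euclidean projection.

**Lemma 1.** *There is a compact convex set $\mathcal C\subset\mathbb R^{pR}$, containing $0$ and lying in the ball of radius $\rho$ about $0$, such that*

$$\Pi_{\alpha\mathcal C}(x-x^*)-\alpha H(x)\in\alpha\mathcal C\qquad\text{for all }x\text{ and all }\alpha>0.$$

*One can always take $\rho^2=4\lambda^2pR^3$. Under Assumption 3, one can also take $\rho^2=2560\lambda^2pRd^2/(\delta\Phi)^2$.*

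**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\rho$ be as in Lemma 1, and fix $\epsilon\in(0,1/10]$. Suppose that the step sizes are deterministic and satisfy*

$$0<\alpha_0\le\frac{\epsilon}{18\mu K_0},\qquad 0\le\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\le\frac\mu8.\tag{9}$$

*Then, under every attack, BRAVO satisfies*

$$\mathbb E\|x^k-x^*\|^2\le2\kappa\, e^{-\frac\mu2\sum_{j<k}\alpha_j}\|x^0-x^*\|^2+(1+7\epsilon)\frac{\beta^2}{\mu^2}+\min\Big\{\frac{27\nu^2\alpha_k}{\mu},\ \frac{8\kappa\rho^2\alpha_k^2}{\epsilon}\Big\}.\tag{10}$$

**Remark 1.** Condition (9) allows constant step sizes, as well as $\alpha_k=(\alpha_0^{-1}+\mu k/8)^{-1}$. With the latter choice, the first and last terms of (10) are $O(1/k^2)$. The factor $1+7\epsilon$ cannot be replaced by a constant below $1$, because the example proving [1, Theorem 2] has error exactly $\beta^2/\mu^2$.

We now turn to the lower bound.

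**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Run (4) on the instance of Section 3.2 for $K\ge\kappa n^2$ iterations, with any step sizes $\alpha_k\in[0,1/(2\mu)]$. Then every convex combination $\hat x$ of $x^0,\dots,x^K$ satisfies*

$$\frac1R\|\hat x-x^*\|^2\ge c\,\frac{\lambda^2p}{\mu^2}\Big(b^2+\frac{\kappa q^2n^2}{K^2}\Big).\tag{11}$$

*If the step size is a constant $\alpha\in(0,1/(2\mu)]$ and $K:=\lceil4/(\mu\alpha)\rceil\ge\kappa n^2$, then (11) holds for $\hat x=x^k$ at every time $k\ge0$.*

The instance is deterministic and does not depend on the step sizes. The bound therefore also covers random and adaptive step-size rules.

**Remark 2.** Take $n=q=1$ and $b=0$. There are then two agents and no attackers, and $\lambda=2\lambda_0$. Even here the error is $\Omega(1/K^2)$. Hence no step-size rule in the stated range makes BRAVO converge linearly to the solution. For $\kappa\ge4$, this range includes all of $[0,2/L]$.

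To combine the two theorems, fix $\lambda$, $\mu$, $\kappa\ge3$, $p\ge2$, $J$, and integers $b\ge0$ and $d\ge5$. Consider the instances that satisfy Assumptions 1 and 2, have at most $J$ samples per agent, and obey

$$|\mathcal R_w|\le d,\qquad|\mathcal B_w|\le b,\qquad\|x_w^0-x_w^*\|\le\lambda(b+d)\sqrt p/\mu.$$

We study two subclasses, each with a network parameter $D$:

- **(a)** instances with at most $\bar R$ regular agents, where $\bar R\ge d$ and $D:=\bar R/d$;
- **(b)** instances satisfying Assumption 3 with margin $\delta_0$ and a given $\Phi\le1/18$, where $D:=1/\Phi$.

For either class, let

$$\mathcal E_K:=\inf\ \sup\ \frac1R\,\mathbb E\|\hat x-x^*\|^2.$$

The infimum is over step sizes in $[0,1/(2\mu)]$ and convex combinations $\hat x$ of the BRAVO iterates $x^0,\dots,x^K$. The supremum is over instances and attacks.

**Theorem 3.** *There is an absolute constant $C$ such that, for both classes and all $K\ge CK_0\ln K_0$,*

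$$\mathcal E_K=\Theta\left(\frac{\lambda^2p}{\mu^2}\Big(b^2+d^2\min\Big\{\frac1K,\ \frac{\kappa D^2}{K^2}\Big\}\Big)\right),\tag{12}$$

*with absolute implied constants.*

**Remark 3.** The optimal rate changes from $1/K$ to $1/K^2$ at $K\asymp\kappa D^2$. Thus (6) has the right order if nothing is known about the size or conductance of the network, but is loose on each fixed network as $\alpha\to0$.

For $b\ge1$, and apart from the initial phase, the number of iterations at which the Byzantine term begins to dominate is of order

$$\min\big\{(d/b)^2,\ \sqrt\kappa\,D\,d/b\big\}.$$

On well-conditioned problems over expanders, this is the square root of the count $(d/b)^2$ suggested by (6).

**Remark 4.** Variance reduction is needed for the faster rate. Take $p=1$, no attackers, and the two sample costs $\mu x^2/2\pm\zeta x$ at each agent. Run DRSA with deterministic step sizes.

The signs cancel in the network average $\bar x^k$. Hence $\bar x^K=t_*\bar x^0+\sum_{k<K}t_k\eta_k$, where $t_*+\sum_kt_k=1$ and the $\eta_k$ are independent, centered, and of variance $\zeta^2/(R\mu^2)$. For $\bar x^0\neq0$, the Cauchy–Schwarz inequality gives

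$$\mathbb E|\bar x^K|^2\ge\big(|\bar x^0|^{-2}+R\mu^2K/\zeta^2\big)^{-1}=\Omega(1/K).$$

On the same instance, BRAVO achieves $O(1/K^2)$.

## 5. Conclusions

We have determined, up to absolute constants, the best trade-off between speed and learning error that BRAVO can achieve through its step sizes. Variance reduction improves the rate from $1/K$ to $1/K^2$, and the oscillation of the signs prevents any further gain.

The lower bound concerns update (4). It does not cover momentum, the full span class of [1], or primal–dual methods such as the ADMM of [2]. Its sharp network dependence comes from instances whose penalty is exact with a small constant margin. Under the stronger condition $\lambda\ge\lambda_0$, we have shown tightness in $K$ and $\kappa$ on a two-agent network. The optimal network dependence in that regime, and the best rate attainable with momentum, remain open.

## Appendix A. Proofs of Lemma 1 and Theorem 1

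### Proof of Lemma 1

We take $\mathcal C$ to be a product of $p$ copies of $\mathcal C_1$ or of $\mathcal C_2$, so it suffices to treat $p=1$. Let $e=x-x^*$, and write $\Pi_{\alpha\mathcal C}(e)=\alpha c$ with $c\in\mathcal C$. We must show that $c-H(x)\in\mathcal C$.

Both sets are invariant under permutations of the agents. This implies

$$c_w>c_v\ \Longrightarrow\ e_w>e_v,\tag{13}$$

since otherwise swapping $c_w$ and $c_v$ would produce a second nearest point.

**Step 1: the set $\mathcal C_1$.** Among the arrays $f$ that represent $c$, choose the one of least Euclidean norm. The constraints are linear, so the optimality conditions provide numbers $t_w$ such that $f_{wv}$ is the projection of $t_w-t_v$ onto $[-2\lambda,2\lambda]$.

Suppose that $f_{wv}>0$. Then $t_w>t_v$, so $f_{wv'}\ge f_{vv'}$ for every $v'$, with strict inequality at $v'=v$. Thus $c_w>c_v$, and (13) gives $x_w-x_v>x_w^*-x_v^*$. If $(w,v)$ is an edge, monotonicity of the subdifferential now yields

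$$0\le\lambda\big(\operatorname{sign}(x_w-x_v)-s^*_{wv}\big)\le2\lambda.$$

Subtracting this quantity from $f_{wv}$ leaves it in $[-2\lambda,2\lambda]$. The case $f_{wv}<0$ is symmetric, and the case $f_{wv}=0$ is immediate. The modified array represents $c-H(x)$.

Every point of $\mathcal C_1$ has entries of absolute value at most $2\lambda R$, which gives the radius.

**Step 2: the set $\mathcal C_2$.** Let Assumption 3 hold, and set $\theta:=16\lambda d/(\delta\Phi)$.

Order the agents by decreasing $x_w$, breaking ties in two opposite ways. Then $\operatorname{sign}(x_w-x_v)$ is the average of the $\pm1$ signs given by the two orders. By convexity of $\mathcal C_2$, we may assume that $H$ is computed from one such strict order. Since all $x^*_w$ are equal, (13) shows that $c$ is nonincreasing along this order.

Clearly $H(\mathcal R)=0$. Fix $S$ with $0<t:=|S|<R$. Let $T$ consist of the first $t$ agents, and put $m:=\min\{t,R-t\}$ and $j:=|S\setminus T|\le m$.

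Each edge leaving $T$ contributes at least $\delta\lambda$ to $H(T)$. Also $|H_w|\le2\lambda d$ for all $w$. Therefore

$$H(S)\ge H(T)-4\lambda dj\ge\delta\lambda\Phi dm-4\lambda dj.$$

On $(t-j,t+j)$ we have $-\psi''(\tau)=\theta/\tau+\theta/(R-\tau)\ge\theta/(2m)$. Since $c(S)\le c(T)$, it follows that

$$c(S)\le\frac{c(S\cap T)+c(S\cup T)}2\le\frac{\psi(t-j)+\psi(t+j)}2\le\psi(t)-\frac{\theta j^2}{4m}.$$

The AM–GM inequality gives $\theta j^2/(4m)+\delta\lambda\Phi dm\ge4\lambda dj$. Hence $(c-H)(S)\le\psi(t)$, as required.

For the radius, the $t$-th largest entry of any $c\in\mathcal C_2$ is at most $\psi(t)/t\le\theta(1+\ln(R/t))$. Since $\mathcal C_2=-\mathcal C_2$,

$$\|c\|^2\le2\theta^2R\int_0^1(1-\ln s)^2\,ds=10\theta^2R.\qquad\blacksquare$$

### Proof of Theorem 1

**Step 1: the gradient estimator.** Let $\mathbb E_k$ denote expectation given the history before the draws at time $k$. Put $e^k:=x^k-x^*$ and $G^k_w:=g_w^k-F_w'(x_w^*)$, and let $Z^k$ stack the Byzantine terms in (4). By (3),

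$$e^{k+1}=e^k-\alpha_k\big(G^k+H(x^k)+Z^k\big),\qquad\|Z^k\|\le\beta.$$

Define

$$\Gamma^k:=\langle\mathbb E_kG^k,e^k\rangle,\qquad S^k:=\sum_w\frac1J\sum_j\|F'_{w,j}(\phi^k_{w,j})-F'_{w,j}(x_w^*)\|^2.$$

The estimator (5) is unbiased. Strong convexity and cocoercivity therefore give

$$\Gamma^k\ge\mu\|e^k\|^2,\qquad \|\mathbb E_kG^k\|^2\le L\Gamma^k.$$

The vector $G_w^k$ equals $F'_{w,i}(x_w^k)-F'_{w,i}(x_w^*)$ minus the centered version of $F'_{w,i}(\phi_{w,i}^k)-F'_{w,i}(x_w^*)$. In both variants, each $\phi_{w,j}$ is overwritten with probability $1/J$. With (8), we obtain the standard estimates

$$\mathbb E_k\|G^k\|^2\le2\ell\Gamma^k+2S^k,\qquad\mathbb E_kS^{k+1}\le\Big(1-\frac1J\Big)S^k+\frac\ell J\Gamma^k.\tag{14}$$

**Step 2: removing the signs.** Write $\alpha=\alpha_k$. Let $c^k:=\Pi_{\alpha_k\mathcal C}(e^k)$ and $r^k:=e^k-c^k$, so that $\|c^k\|\le\alpha\rho$ and $\|r^k\|\le\|e^k\|$.

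By Lemma 1, the point $(\alpha_{k+1}/\alpha)(c^k-\alpha H(x^k))$ lies in $\alpha_{k+1}\mathcal C$. By (9), $0\le1-\alpha_{k+1}/\alpha\le\mu\alpha/8$. Comparing $e^{k+1}$ with this point gives

$$\|r^{k+1}\|\le\|r^k-\alpha G^k-\alpha Y^k\|\quad\text{for some }Y^k\text{ with }\|Y^k\|\le\beta_k:=\beta+\mu\alpha\rho.$$

Consequently, with $\chi=0$,

$$\mathbb E_k\|r^{k+1}\|^2\le\|r^k\|^2-2\alpha\langle\mathbb E_kG^k,r^k\rangle+2\alpha\beta_k\|r^k\|+3\alpha^2\big(\mathbb E_k\|G^k\|^2+\beta_k^2\big)+\alpha^2\chi.\tag{15}$$

Inequality (15) also holds with the alternative choice $r^k=e^k$, $c^k=0$, $\rho=0$ and $\chi=12\nu^2$. This follows from $\langle e^k,H(x^k)\rangle\ge0$ and $\|H(x^k)\|^2\le4\nu^2$. We treat the two choices together.

**Step 3: the Lyapunov function.** Young's inequality gives

$$-2\langle\mathbb E_kG^k,r^k\rangle\le-2\Gamma^k+2\alpha\rho\sqrt{L\Gamma^k}\le-(2-\epsilon)\Gamma^k+\frac{L\alpha^2\rho^2}\epsilon,$$

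$$2\beta_k\|r^k\|\le\Gamma^k+\frac{\beta_k^2}\mu.$$

Set $V^k:=\|r^k\|^2+12J\alpha_k^2S^k$. By (14), (15) and $\alpha_{k+1}\le\alpha$,

$$\begin{aligned}\mathbb E_kV^{k+1}\le{}&\|r^k\|^2-\alpha(1-\epsilon-18\alpha\ell)\Gamma^k+\Big(1-\frac1{2J}\Big)12J\alpha^2S^k\\&+\frac\alpha\mu(1+3\mu\alpha)\beta_k^2+\frac{L\alpha^3\rho^2}\epsilon+\alpha^2\chi.\end{aligned}$$

Condition (9) implies $18\alpha\ell\le\epsilon$, $3\mu\alpha\le\epsilon$ and $\mu\alpha\le1/(2J)$. Moreover, $\beta_k^2\le(1+\epsilon)\beta^2+(1+1/\epsilon)\mu^2\alpha^2\rho^2$. With $\mu':=(1-2\epsilon)\mu$, we get

$$\mathbb E_kV^{k+1}\le(1-\mu'\alpha)V^k+\frac{\alpha(1+\epsilon)^2\beta^2}\mu+\frac{3L\alpha^3\rho^2}\epsilon+\alpha^2\chi.$$

Both $\alpha_{k+1}/\alpha_k$ and its square are at least $1-\mu\alpha_k/4$, and $\mu'-\mu/4\ge\mu/2$. Induction on $k$ therefore yields

$$\mathbb EV^k\le V^0\prod_{j<k}(1-\mu'\alpha_j)+\frac{(1+\epsilon)^2\beta^2}{\mu\mu'}+\frac{6\kappa\rho^2\alpha_k^2}\epsilon+\frac{2\chi\alpha_k}\mu.$$

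Since $S^0\le L^2\|e^0\|^2$, condition (9) gives $V^0\le1.1\kappa\|e^0\|^2$. Finally,

$$\|e^k\|^2\le(1+\epsilon)V^k+(1+1/\epsilon)\rho^2\alpha_k^2,\qquad\frac{(1+\epsilon)^3}{1-2\epsilon}\le1+7\epsilon.$$

The two choices in Step 2 give the two entries of the minimum in (10). $\blacksquare$

## Appendix B. Proof of Theorem 2

**Step 1: validity and reduction of the instance.** Both $f-\frac\mu2(u^2+y^2)$ and $\frac\mu2(\kappa u^2+3y^2)-f$ are convex. So Assumptions 1 and 2 hold with $L=\kappa\mu$.

Since $f'(0)=0$, condition (3) holds at $x^*=0$ with $s^*_{wv}=(\sigma_{wv},0)$. The penalty is therefore exact, with margin $\delta_0$.

All coordinate pairs evolve identically, and so do the agents within a group. From now on, $w$ and $v$ range over the $2n$ groups, and $u^k,y^k\in\mathbb R^{2n}$. We discard steps with $\alpha_k=0$. Put $\Lambda:=q\lambda$ and $a_k:=\Lambda\alpha_k$. Then

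$$u_w^{k+1}=u_w^k-a_k\sum_{v\sim w}\big(\operatorname{sign}(u_w^k-u_v^k)-\sigma_{wv}\big)-\pi_w^k,\tag{16}$$

where $\pi_w^k:=\alpha_k\partial_uf(u_w^k,y_w^k)$.

The next lemma says that the layers must spread apart, whatever the steps are, unless the perturbations $\pi^k$ are large.

**Lemma 2.** *Consider at most $K$ consecutive steps of (16), with an arbitrary initial vector and arbitrary perturbations $\pi^k$. Let $T:=\sum_ka_k$. Suppose that $0<a_k\le T/8$ for all $k$ and that $0<a\le T/(4K)$. Put $h:=an^2/160$. Then*

$$2h+2\sum_k\|\pi^k\|_1+\frac1{4h}\sum_ka_k\|u^k\|_1\ge\frac T{640}.\tag{17}$$

*Proof.* Let $\gamma:=1/40$, so that $h=\gamma an^2/4$. Step $k$ occupies the time interval $[\tau_k,\tau_{k+1})$, where $\tau_k:=\sum_{j<k}a_j$. We interpolate $u$ linearly in time.

Let $W$ and $U$ be the piecewise linear functions that vanish at time $0$ and, during step $k$, increase by $4\delta_0a_k+\|\pi^k\|_1$ and by $a_k\|u^k\|_1$, respectively.

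For $0\le i\le n$, let $P_i$ be the sum of $u$ over the first $i$ layers. For $1\le i\le n$, let $E_i:=u_{(i,+)}-u_{(i,-)}$. For $0<i<n$, let

$$N_i^k:=\sum_{w\in\text{layer }i}\ \sum_{v\in\text{layer }i+1}\big(1-\operatorname{sign}(u_w^k-u_v^k)\big)\ge0.$$

We regard $N_i$ as constant during each step, and set $N_0=N_n=0$. We use three facts.

**(F1)** For $s\le t$ and $0\le i\le n$,

$$P_i(t)-P_i(s)\ge\int_s^tN_i-\big(W(t)-W(s)\big).$$

To see this, sum (16) over the first $i$ layers. The internal edges cancel, and for $0<i<n$ the four outgoing edges contribute $a_k(N_i^k-4\delta_0)$.

**(F2)** Apart from the perturbation, $E_i$ moves during each step at a constant speed between $1$ and $11$.

Indeed, its velocity is the negative of

$$2\operatorname{sign}(E_i^k)-1+\sum_v\big(\operatorname{sign}(u^k_{(i,+)}-u^k_v)-\operatorname{sign}(u^k_{(i,-)}-u^k_v)\big),$$

where $v$ runs over the at most four groups in adjacent layers. Each summand is zero or has the sign of $E_i^k$, and has absolute value at most $2$.

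**(F3)** If $0<i<n$ and $|E_i^k|\ge2P_i^k-P_{i-1}^k-P_{i+1}^k$, then $N_i^k\ge1$.

The hypothesis says that the smaller entry of layer $i$ is at most the average of layer $i+1$. So one of the four signs in $N_i^k$ is nonpositive.

*A potential function.* Define

$$\tilde P_i(t):=P_i(t)-\gamma a\,i(n-i),\qquad\xi(t):=\min_{0\le i\le n}\tilde P_i(t)\le0,$$

$$Q:=\big(\max\{\xi,-2h\}+W\big)+W+\frac U{4h}.$$

By (F1), all three summands of $Q$ are nondecreasing. Call step $k$ *good* if $a_k\ge a$ and $I_k:=[\tau_k,\tau_k+2a_k]\subseteq[0,T]$.

*Claim: if step $k$ is good, then $Q$ increases by at least $\gamma a_k$ over $I_k$.*

Suppose not. Then each of the three summands increases by less than $\gamma a_k$ over $I_k$. We first show that, for every layer $i$,

$$\text{the steps }j\text{ with }|E_i^j|\ge8\gamma a_k\text{ occupy at least }2\gamma a_k\text{ of the time in }I_k.\tag{18}$$

If $|E_i^k|\ge8\gamma a_k$, step $k$ alone suffices. Otherwise, (F2) and the bound on the increase of $W$ show that, for $t\in[\tau_{k+1},\tau_{k+1}+2\gamma a_k]$,

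$$|E_i(t)|\ge a_k-8\gamma a_k-22\gamma a_k-\gamma a_k=9\gamma a_k.$$

The steps that start in this interval cover it, which proves (18).

The increase of $U$ over $I_k$ is less than $4h\gamma a_k$. On the other hand, it is at least $a_k\|u^k\|_1$, and by (18) it is also at least $16\gamma^2a_k^2$. Hence

$$\|u^k\|_1<h/10,\qquad\gamma a_k<h/4.\tag{19}$$

If $n=1$, this contradicts $h=\gamma a/4\le\gamma a_k/4$.

So $n$ is even, and $\max_i\gamma a\,i(n-i)=h$. By (19), $\xi_0:=\xi(\tau_k)$ lies in $(-1.1h,-0.9h)$. The bound on the first summand of $Q$ then gives $\xi(\tau_k+2a_k)<\xi_0+\gamma a_k$.

Let $i$ attain the minimum defining $\xi$ at time $\tau_k+2a_k$. By (F1), for all $t\in I_k$ and all $j$,

$$\tilde P_i(t)<\xi_0+2\gamma a_k,\qquad\tilde P_j(t)\ge\xi_0-\gamma a_k,\qquad\int_{I_k}N_i<2\gamma a_k.\tag{20}$$

In particular, $\tilde P_i(\tau_k)<-0.4h$. Since $\tilde P_0(\tau_k)$ and $\tilde P_n(\tau_k)$ exceed $-0.1h$, we have $0<i<n$. The first two inequalities of (20) now give, throughout $I_k$,

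$$2P_i-P_{i-1}-P_{i+1}=2\tilde P_i-\tilde P_{i-1}-\tilde P_{i+1}+2\gamma a<8\gamma a_k.$$

By (18) and (F3), $\int_{I_k}N_i\ge2\gamma a_k$. This contradicts (20) and proves the claim.

*Summing over good steps.* Steps shorter than $a$ have total length at most $aK\le T/4$. Steps with $I_k\not\subseteq[0,T]$ start after time $3T/4$. So the intervals $I_k$ of the good steps cover a set of length at least $T/2$.

A minimal subfamily with the same union covers each point at most twice. The claim therefore implies

$$Q(T)-Q(0)\ge\frac12\cdot\frac\gamma2\cdot\frac T2=\frac T{320}.$$

By the definition of $Q$, the difference $Q(T)-Q(0)$ is at most the left-hand side of (17) plus $8\delta_0T=T/640$. This proves the lemma. $\square$

**Step 2: spread creates bias.** Define

$$M^k:=\sum_wy_w^k,\qquad A^k:=\sum_w\Big((\omega u_w^k-y_w^k)_++(-\omega u_w^k-y_w^k)_+\Big).$$

The signs exchanged by regular agents cancel in $M^k$. Hence

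$$M^{k+1}=(1-\mu\alpha_k)M^k+\mu\alpha_kA^k+2n\lambda b\alpha_k,\tag{21}$$

and $M^k\ge0$ for all $k$. From (7), we also have

$$\omega\|u^k\|_1\le A^k+M^k,\qquad\|\pi^k\|_1\le\mu\alpha_k\big(\|u^k\|_1+\omega A^k\big).\tag{22}$$

Fix $k_1\le K$. We shall prove that, for an absolute constant $c'>0$,

$$\frac{M^{k_1}}{2n}\ge c'\frac\lambda\mu\Big(b+\frac{\sqrt\kappa\,qn}K\Big).\tag{23}$$

We use the inequality $1-s\ge4^{-s}$ for $s\in[0,1/2]$. If $\sum_{k<k_1}\mu\alpha_k<4$, then (21) gives $M^{k_1}\ge M^0/256$. In this case (23) follows from $M^0=2n\lambda(b+q)/\mu$ and $\sqrt\kappa\,n\le K$.

Otherwise, take the shortest block of steps that ends at time $k_1$ and has $\sum\mu\alpha_k\ge4$. Then $\sum\mu\alpha_k\le4.5$. All sums below run over this block.

Put $X:=4^{4.5}M^{k_1}=512M^{k_1}$. Unrolling (21) gives $M^k\le X$ throughout the block, as well as

$$\sum\mu\alpha_kA^k\le X,\qquad\frac{8n\lambda b}\mu\le X.\tag{24}$$

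Together with (22) and $\omega\ge1$, this yields

$$\sum\mu\alpha_k\|u^k\|_1\le\frac{5.5X}\omega,\qquad\sum\|\pi^k\|_1\le6.5\,\omega X.$$

**Step 3: conclusion.** The block has $T\ge4\Lambda/\mu$ and $a_k\le\Lambda/(2\mu)$. So Lemma 2 applies with $a:=\Lambda/(\mu K)$, and it gives

$$\frac{\Lambda n^2}{80\mu K}+13\,\omega X+\frac{220KX}{\omega n^2}\ge\frac\Lambda{160\mu}.$$

Since $K/n^2\ge\kappa\ge\max\{3,2\omega^2\}$, the first term is at most $\Lambda/(240\mu)$, and $13\omega\le6.5K/(\omega n^2)$. Therefore

$$X\ge\frac{\Lambda\omega n^2}{480\cdot227\,\mu K}.$$

With $\omega\ge\sqrt{\kappa/3}$ and the second inequality in (24), this proves (23).

Inequality (23) bounds the network average of $y$ from below at every time up to $K$. The same bound thus holds for every convex combination of the iterates. Jensen's inequality, summed over the $\lfloor p/2\rfloor\ge p/3$ coordinate pairs, gives (11).

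The restriction $k_1\le K$ was used only to bound the number of steps in the block. For a constant step size $\alpha$, the block always has $\lceil4/(\mu\alpha)\rceil$ steps, which proves the last assertion. $\blacksquare$

## Appendix C. Proof of Theorem 3

**Step 1: upper bound.** Apply Theorem 1 with $\epsilon=1/10$. Keep $\alpha_k=1/(180\mu K_0)$ for $k\le\lceil K/2\rceil$, and afterwards increase $1/\alpha_k$ by $\mu/8$ at each step. Then $\alpha_K\le24/(\mu K)$.

In both classes,

$$\beta^2\le\lambda^2pRb^2,\qquad\nu^2\le\lambda^2pRd^2,\qquad\rho^2=O(\lambda^2pRd^2D^2).$$

After division by $R$, the last two terms of (10) are thus of at most the order stated in (12). The first term, divided by $R$, is at most

$$2\kappa\,e^{-K/(720K_0)}\,\frac{\lambda^2p(b+d)^2}{\mu^2}.$$

For large $C$, we have $\kappa e^{-K/(720K_0)}\le K^{-2}$. Since $D\ge1$, this term is absorbed by the others.

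**Step 2: expansion of the hard instance.** Let $n\ge2$. Take a set $S$ of at most $nq$ regular agents, with $s_i$ of them in layer $i$. The number of cut edges between layers $i$ and $i+1$ is

$$s_i(2q-s_{i+1})+s_{i+1}(2q-s_i).$$

If all $s_i\le q$, these numbers sum to at least $q|S|$. Otherwise, some layer with $s_i>q$ is adjacent to a layer with $s_j\le q$, and this pair alone contributes at least $q^2\ge q|S|/n$. In either case, at least $q|S|/n$ edges leave $S$.

**Step 3: lower bound.** Set $q:=\lfloor d/5\rfloor\ge d/9$. Let $\bar n:=\bar R/(2q)$ in class (a), and $\bar n:=1/(9\Phi)$ in class (b). In both cases $\bar n\ge\max\{2,D/9\}$.

For large $C$ we have $K\ge4\kappa$. Let $n$ be the largest even integer not exceeding $\min\{\bar n,\sqrt{K/\kappa}\}$. Then $n$ is at least half of this minimum.

The instance of Section 3.2 belongs to the class under consideration. In class (a), this is because $2nq\le\bar R$. In class (b), it follows from Step 2 and $q/n\ge\Phi d$. Moreover,

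$$\frac{\kappa q^2n^2}{K^2}=\Omega\Big(d^2\min\Big\{\frac1K,\ \frac{\kappa D^2}{K^2}\Big\}\Big).$$

Theorem 2 completes the proof. $\blacksquare$
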